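\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Ord}{\mathcal{O}}
\newcommand{\Hv}{\mathrm{H}}
\newcommand{\inner}{\widehat{\mathrm{E}}}
\newcommand{\hd}{\widehat{d}}
\newcommand{\hsig}{\widehat{\sigma}}
\newcommand{\Nmax}{N_{\max}}
\newcommand{\ind}[1]{\mathbf{1}_{\{#1\}}}
\newcommand{\avg}[1]{\langle #1\rangle_k}

\title{A short analysis of adaptive multilevel nested simulation}
\author{Claude}
\date{Autonomous unpublished manuscript}

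\begin{document}
\maketitle

\begin{abstract}
We revisit the adaptive Multilevel Monte Carlo (MLMC) method of Giles and
Haji-Ali for the probability $\Prob[\E[X\mid Y]\ge 0]$. Their main theorem
states that level $\ell$ uses $\Ord(2^\ell)$ inner samples on average and has
variance $\Ord(2^{-\ell})$, so that a root mean-squared error $\varepsilon$
costs $\Ord(\varepsilon^{-2}|\log\varepsilon|^2)$. We prove this theorem in
about a page, for the same algorithm and under the same assumptions. A pathwise
lower bound on the sample standard deviation reduces each stage of the
algorithm to Markov's inequality. The proof covers a wider range of the
adaptivity parameter than the original one, and it remains valid when inner
samples are reused.
\end{abstract}

\section{Introduction}\label{sec:intro}

This paper concerns the cost of estimating
\begin{equation}\label{eq:eta}
  \eta=\E\big[\Hv(\E[X\mid Y])\big],
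\end{equation}
where $X$ is a real random variable, $Y$ is a random vector and
$\Hv(x)=\ind{x\ge0}$. If $Y$ is a market scenario and $X$ is the loss of a
portfolio minus a threshold, then $\eta$ is the probability of a large loss.

Gordy \& Juneja~\cite{GJ} replaced both expectations in~\eqref{eq:eta} by
Monte Carlo averages and reached a root mean-squared (RMS) error $\varepsilon$
at cost $\Ord(\varepsilon^{-3})$. Broadie, Du \& Moallemi~\cite{BDM} lowered
this to about $\varepsilon^{-5/2}$ by spending few inner samples on scenarios
in which the sign of $\E[X\mid Y]$ is clear. Giles \& Haji-Ali~\cite{GH}
brought that idea into MLMC~\cite{Giles} and obtained the cost
$\Ord(\varepsilon^{-2}|\log\varepsilon|^2)$. Their algorithm doubles the number
of inner samples until the sample mean is large compared with the sample
standard deviation, and their main result, \cite[Theorem~2.7]{GH}, bounds the
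resulting work and variance. Its proof first treats an ideal algorithm that
knows the conditional mean and variance. It then establishes concentration of
the sample variance, and estimates how likely the real algorithm is to stop
much later, or much earlier, than the ideal one.

The closest subsequent work is that of Haji-Ali, Spence \&
Teckentrup~\cite{HST}. They analyse a related algorithm more directly, by
summing geometric series over the stage at which it stops, and we borrow this
arrangement from them. Their hypotheses, however, concern the \emph{estimated}
quantities. When the sample variance is used, they assume bounded moments of
the Studentised error and a small-ball bound for the Studentised mean. To reach
the full variance rate they also assume that these two variables have a twice
differentiable joint density~\cite[Lemmas~3.2 and~3.4]{HST}. Such hypotheses do
not follow from those of~\cite{GH}, under which the sample variance may vanish
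with positive probability. Giles, Haji-Ali \& Spence~\cite[Section~2.5]{GHS}
verify the moment hypothesis through the theory of self-normalised sums, under
an additional anti-concentration condition.

Our contribution is a short proof of~\cite[Theorem~2.7]{GH} from its original
assumptions. The key step is to bound the sample standard deviation from below
by a constant minus two ordinary Monte Carlo errors, using the first absolute
moment. Stopping early and then getting the wrong sign forces a single sum of
Monte Carlo errors to be large, and Markov's inequality completes the argument.
We need no ideal algorithm, no concentration of the sample variance, no
splitting into good and bad events and no independence between stages. Beyond
elementary inequalities, the only tool is the classical $n^{-1/2}$ bound on the
$L^q$ error of a sample mean.

Section~\ref{sec:main} contains the assumptions, the algorithm and the complete
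proof. Section~\ref{sec:beyond} records two extensions, which that proof does
not rely on, and Section~\ref{sec:conc} concludes.

\section{Adaptive sampling for nested expectations}\label{sec:main}

Let $\mu=\E[X\mid Y]$ and $\sigma^2=\Var[X\mid Y]$, with $0<\sigma<\infty$,
and set
\[
  \delta=|\mu|/\sigma,\qquad Z=(X-\mu)/\sigma .
\]
All norms are conditional on $Y$, that is, $\|W\|_p=\E[\,|W|^p\mid Y]^{1/p}$.
The following are Assumptions~2.1 and~2.4 of~\cite{GH}.

\begin{assumption}\label{ass:density}
There are constants $\rho_0,\delta_0>0$ such that $\delta$ has a density
which is at most $\rho_0$ on $[0,\delta_0]$.
\end{assumption}

\begin{assumption}\label{ass:moments}
There are constants $2<q<\infty$ and $\kappa_q<\infty$ such that
$\|Z\|_q^q\le\kappa_q$ for every value of $Y$.
\end{assumption}

We use Assumption~\ref{ass:density} only through its consequence
\begin{equation}\label{eq:small}
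  \Prob[\delta\le x]\le Kx\quad\text{for all }x\ge0,
  \qquad\text{where } K=\max(\rho_0,1/\delta_0).
\end{equation}
We also recall the Marcinkiewicz--Zygmund inequality~\cite{MZ}: for $q\ge2$
there is a constant $B_q$ such that
$\|\sum_i\xi_i\|_q\le B_q\|\sum_i\xi_i^2\|_{q/2}^{1/2}$ for all independent,
centred $\xi_1,\dots,\xi_n\in L^q$. If the $\xi_i$ are centred and i.i.d.\
given $Y$, the triangle inequality in $L^{q/2}$ turns this into
\begin{equation}\label{eq:MZ}
  \Big\|\frac1n\sum_{i=1}^n\xi_i\Big\|_q\le B_q\,n^{-1/2}\,\|\xi_1\|_q .
\end{equation}
Every probability in the main proof is estimated with the next lemma. Its
second bound is essentially~\cite[Proposition~2.2]{GH}.

\begin{lemma}\label{lem:markov}
Let Assumption~\ref{ass:density} hold, let $p\ge2$ and $t,w>0$ be constants,
and let $W\ge0$ satisfy $\|W\|_p\le w$ almost surely. Then
\[
  \textup{(a)}\quad \Prob[W\ge\max(\delta,t)]\le 2K\,w^p\,t^{1-p},
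  \qquad\qquad
  \textup{(b)}\quad \Prob[W\ge\delta]\le 2Kw .
\]
\end{lemma}

\begin{proof}
By Fubini's theorem and~\eqref{eq:small},
\begin{equation}\label{eq:neg}
  \E[\max(\delta,t)^{-p}]
  =\int_t^\infty p\,x^{-p-1}\,\Prob[\delta\le x]\,\mathrm{d}x
  \le\frac{p}{p-1}K\,t^{1-p}\le 2K\,t^{1-p}.
\end{equation}
Given $Y$, Markov's inequality bounds the two probabilities by
$w^p\max(\delta,t)^{-p}$ and by
$\min(1,w^p\delta^{-p})=w^p\max(\delta,w)^{-p}$, respectively. Now take
expectations and apply~\eqref{eq:neg}.
\end{proof}

\subsection{Algorithm}\label{sec:alg}

Fix an integer $N_0\ge1$ and constants $C>0$ and $r>1$. On level $\ell\ge0$,
let $\Nmax=N_04^\ell$. Given $Y$, \cite[Algorithm~1]{GH} chooses the number of
inner samples, $N_\ell$, as follows.

\begin{enumerate}
\item Start from $n=N_02^\ell$.
\item If $2n\ge\Nmax$, return $N_\ell=\Nmax$.
\item Draw a fresh i.i.d.\ \emph{pilot sample} $x_1,\dots,x_n$ of $X$ given
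  $Y$, with mean $\bar x$, and put $\hd=|\bar x|$ and
  $\hsig^2=\frac1n\sum_i(x_i-\bar x)^2$. Return $N_\ell=n$ if
  \begin{equation}\label{eq:test}
    n\ge\Nmax\big(C^{-1}\Nmax^{1/2}\,\hd/\hsig\big)^{-r}.
  \end{equation}
  Otherwise double $n$ and go back to step~2.
\end{enumerate}
Then $\mu$ is estimated by $\inner_{N_\ell}(Y)$, where $\inner_n(Y)$ is the
mean of the first $n$ terms of a further i.i.d.\ sequence of samples of $X$
given $Y$.

It is convenient to count the stages backwards from $\Nmax$. For
$0\le k\le\ell$, let
\begin{equation}\label{eq:nt}
  n_k=\Nmax\,2^{-k},\qquad t_k=C\,\Nmax^{-1/2}\,2^{k/r},
\end{equation}
and note that $t_k\le C$, since $2^{k/r}\le2^\ell\le\Nmax^{1/2}$. The algorithm
tests the stages $k=\ell,\ell-1,\dots,2$ in turn. It returns $n_k$ for the
first stage that passes, and $n_0=\Nmax$ if there is none. Writing $\hd_k$ and
$\hsig_k$ for the estimates at stage $k$ and rearranging~\eqref{eq:test},
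\begin{equation}\label{eq:rule}
  \text{stage $k$ passes}\ \Longrightarrow\ \hd_k\ge t_k\hsig_k,
  \qquad
  \text{stage $k$ fails}\ \Longrightarrow\ \hd_k\le t_k\hsig_k .
\end{equation}
This holds whichever decision is taken when $\hd_k=\hsig_k=0$. We regard all
pilot samples as drawn in advance, so that each stage passes or fails whether
or not it is reached.

\subsection{Numerical analysis}

\begin{theorem}[Work and variance]\label{thm:main}
Let Assumptions~\ref{ass:density} and~\ref{ass:moments} hold, let
$1<r<2-2/q$, and put $G_\ell=\Hv(\inner_{N_\ell}(Y))-\Hv(\E[X\mid Y])$. Then
\[
  \E[N_\ell]=\Ord(2^\ell)
  \qquad\text{and}\qquad
  \Var[G_\ell]\le\E[G_\ell^2]=\Ord(2^{-\ell}),
\]
with constants depending only on $K$, $q$, $\kappa_q$, $r$, $C$ and $N_0$.
\end{theorem}

\noindent\emph{Comment.} Theorem~2.7 of~\cite{GH} asserts these rates for
$1<r<2-(\sqrt{4q+1}-1)/q$. Since $\sqrt{4q+1}-1>2$ when $q>2$, it is contained
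in Theorem~\ref{thm:main}. Our range of $r$ is the one obtained
in~\cite[Lemma~2.6]{GH} when $\mu$ and $\sigma$ are known exactly, and
in~\cite[Lemma~3.4]{HST} under the joint density hypothesis.

\begin{proof}
Let $\avg{\,\cdot\,}$ denote the average over the pilot sample of stage $k$.
We work with $s_k=\hsig_k/\sigma$ and three Monte Carlo errors,
\[
  e_k=\big|\avg{Z}\big|,\qquad
  f_k=\big|\avg{|Z|}-\|Z\|_1\big|,\qquad
  g_k=\big|\inner_{n_k}(Y)-\mu\big|/\sigma .
\]
Directly from the definitions,
\begin{equation}\label{eq:basic}
  |\hd_k/\sigma-\delta|\le e_k,\qquad
  s_k^2+e_k^2=\avg{Z^2},\qquad
  \|s_k\|_2\le1,\qquad
  \|e_k\|_2=\|g_k\|_2=n_k^{-1/2}.
\end{equation}

\medskip\noindent\textbf{Bounding the work.}
If stage $k$ fails, then $\delta\le t_ks_k+e_k$ by~\eqref{eq:rule}
and~\eqref{eq:basic}. By Lemma~\ref{lem:markov}(b) with $p=2$, this has
probability at most $2K(t_k+n_k^{-1/2})$. If the algorithm meets no failure,
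then $N_\ell\le2n_\ell$, and if the last failure it meets is at stage $k$, then
$N_\ell\le4n_k$. Hence
\begin{align*}
  \E[N_\ell]
  &\le 2n_\ell+8K\sum_{k=2}^{\ell}n_k\big(t_k+n_k^{-1/2}\big)\\
  &= 2N_02^\ell+8K\Nmax^{1/2}\sum_{k=2}^{\ell}
     \big(C\,2^{-k(1-1/r)}+2^{-k/2}\big)=\Ord(2^\ell),
\end{align*}
because $r>1$ and $\Nmax^{1/2}=N_0^{1/2}2^\ell$.

\medskip\noindent\textbf{Bounding the variance.}
H\"older's inequality gives
$1=\|Z\|_2^2\le\|Z\|_1^{(q-2)/(q-1)}\kappa_q^{1/(q-1)}$, so
$\|Z\|_1\ge a:=\kappa_q^{-1/(q-2)}$. Moreover,
$\avg{|Z|}\le\avg{Z^2}^{1/2}\le s_k+e_k$ by~\eqref{eq:basic}. Therefore every
pilot sample satisfies
\begin{equation}\label{eq:key}
  a\le s_k+e_k+f_k .
\end{equation}

Since $|G_\ell|\in\{0,1\}$, we have
$\E[G_\ell^2]=\Prob[A_0]+\sum_{k=2}^\ell\Prob[A_k]$, where
$A_k=\{G_\ell\ne0,\ N_\ell=n_k\}$. On $A_k$, the estimate $\inner_{n_k}(Y)$ is
on the wrong side of zero, so $\delta\le g_k$. In particular,
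$\Prob[A_0]\le2K\Nmax^{-1/2}=\Ord(2^{-\ell})$ by Lemma~\ref{lem:markov}(b).

For $k\ge2$, stage $k$ also passes on $A_k$, so that
$t_ks_k\le\delta+e_k\le g_k+e_k$. Multiplying~\eqref{eq:key} by $t_k\le C$, we
find that on $A_k$
\begin{equation}\label{eq:W}
  \max(\delta,\,a\,t_k)\le W_k:=g_k+e_k+C(e_k+f_k).
\end{equation}
By~\eqref{eq:MZ}, applied to $Z$ and to $|Z|-\|Z\|_1$, we have
$\|W_k\|_q\le(2+3C)B_q\kappa_q^{1/q}n_k^{-1/2}$. Thus
Lemma~\ref{lem:markov}(a) and~\eqref{eq:nt} give
\begin{equation}\label{eq:stage}
  \Prob[A_k]=\Ord\big(n_k^{-q/2}\,t_k^{1-q}\big)
  =\Ord\big(\Nmax^{-1/2}\,2^{-\theta k}\big),
  \qquad \theta=\frac{q-1}{r}-\frac q2 .
\end{equation}
The condition $r<2-2/q$ says precisely that $\theta>0$, so the sum over $k$ is
$\Ord(\Nmax^{-1/2})=\Ord(2^{-\ell})$.
\end{proof}

\begin{remark}[Fewer than four moments]
Inequality~\eqref{eq:key} takes the place of the concentration bound for
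$\hsig^2$ in~\cite[Corollary~2.8]{GH}. That bound is derived
from~\eqref{eq:MZ} with exponent $q/2$, a step which needs $q\ge4$.
Indeed,~\eqref{eq:MZ} is false for exponents below $2$, as one sees by letting
$\xi_i=\pm1$ with probability $1/(2n)$ each and $\xi_i=0$ otherwise. Averaging
$|Z|$ instead of $Z^2$ keeps all $q$ moments, so every $q>2$ is treated alike.
The lower bound on $\|Z\|_1$ is the interpolation argument familiar from
proofs of Khintchine's inequality. Bounding an empirical second moment from
below without proving its concentration is in the spirit of
Mendelson~\cite{Mendelson}.
\end{remark}

The complexity now follows from the usual MLMC calculation~\cite{Giles}, which
we include for completeness. Let $\Delta_0=\Hv(\inner_{N_0}(Y))$ and, for
$\ell\ge1$, let
$\Delta_\ell=\Hv(\inner_{N_\ell}(Y))-\Hv(\inner_{N_{\ell-1}}(Y))$, with the
same $Y$ in both terms. The MLMC estimator, $\widehat\eta$, is the sum over
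$0\le\ell\le L$ of independent averages of $M_\ell$ i.i.d.\ copies of
$\Delta_\ell$.

\begin{corollary}[Complexity]\label{cor:cost}
Under the hypotheses of Theorem~\ref{thm:main} and for $0<\varepsilon\le1/2$,
take $L=\lceil\log_2\varepsilon^{-1}\rceil$ and
$M_\ell=\lceil L\varepsilon^{-2}2^{-\ell}\rceil$. Then $\widehat\eta$ has RMS
error $\Ord(\varepsilon)$ and uses
$\Ord(\varepsilon^{-2}|\log\varepsilon|^2)$ samples on average.
\end{corollary}

\begin{proof}
The bias is $|\E[G_L]|\le\E[G_L^2]=\Ord(\varepsilon)$. Since
$|\Delta_0|\le1$ and $\Delta_\ell=G_\ell-G_{\ell-1}$ for $\ell\ge1$, the
variance is $\sum_{\ell=0}^L\Ord(2^{-\ell})/M_\ell=\Ord(\varepsilon^2)$. The
pilot samples used to choose $N_\ell$ have total size less than $2N_\ell$, so
the expected number of samples is
$\sum_{\ell=0}^L M_\ell\,\Ord(2^\ell)=\Ord(L^2\varepsilon^{-2}+2^L)$.
\end{proof}

\section{Beyond the original setting}\label{sec:beyond}

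\paragraph{Reusing samples}
The proof of Theorem~\ref{thm:main} requires each pilot sample, and the final
sequence, to be i.i.d.\ given $Y$. It never refers to their joint law. The
theorem therefore also holds when they are all initial segments of one
sequence, in which case exactly $N_\ell$ inner samples are drawn. Reuse of this
kind was proposed in~\cite{HST}; here it is justified by
Assumptions~\ref{ass:density} and~\ref{ass:moments} alone.

\paragraph{Larger values of $r$}
Increasing $r$ lowers the thresholds $t_k$, and hence the work.
Since~\eqref{eq:W} holds for every $r>1$, a sharper tail bound for $W_k$ widens
the admissible range. We use the Fuk--Nagaev
inequality~\cite[Corollary~1.8]{Nagaev}: if $\xi_1,\dots,\xi_n$ are i.i.d.\ and
centred, with variance at most $1$, then for $q\ge2$ and $x>0$
\begin{equation}\label{eq:FN}
  \Prob\Big[\Big|\frac1n\sum_{i=1}^n\xi_i\Big|\ge x\Big]
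  \le c_1\,\E[|\xi_1|^q]\,n^{1-q}x^{-q}+2\exp(-c_2nx^2),
\end{equation}
where $c_1,c_2>0$ depend only on $q$.

\begin{proposition}
Under Assumptions~\ref{ass:density} and~\ref{ass:moments}, the conclusions of
Theorem~\ref{thm:main} and Corollary~\ref{cor:cost} hold whenever $1<r<2$ and
$r\le q-1$. In particular, they hold for all $1<r<2$ if $q\ge3$.
\end{proposition}

\begin{proof}
Only~\eqref{eq:stage} needs to be replaced. Choose $p>2$ with $r<2-2/p$. If
$W_k\ge x$, then one of $e_k$, $f_k$ and $g_k$ is at least $x/(2+2C)$. Hence
\eqref{eq:FN} and $\exp(-u)=\Ord(u^{-p/2})$ give
\[
  \Prob[W_k\ge x\mid Y]=\Ord\big(n_k^{1-q}x^{-q}+n_k^{-p/2}x^{-p}\big).
\]
Taking $x=\max(\delta,a\,t_k)$ and using~\eqref{eq:W} and~\eqref{eq:neg}, we
obtain
\[
  \Prob[A_k]=\Ord\big((n_kt_k)^{1-q}+n_k^{-p/2}t_k^{1-p}\big),
  \qquad 2\le k\le\ell .
\]
The second terms sum to $\Ord(2^{-\ell})$ as in~\eqref{eq:stage}, with $p$ in
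place of $q$. The first terms increase geometrically in $k$, and
$n_\ell t_\ell=CN_0^{1/2}2^{\ell/r}$, so they sum to
$\Ord(2^{-\ell(q-1)/r})=\Ord(2^{-\ell})$.
\end{proof}

For example, the value $r=1.75$ used in the experiments of~\cite{GH} requires
$q>56$ in the original theorem, $q>8$ in Theorem~\ref{thm:main}, and
$q\ge2.75$ here.

\section{Conclusions}\label{sec:conc}

The work and variance bounds of Giles \& Haji-Ali each follow from one pathwise
inequality per stage. A failed test implies $\delta\le t_ks_k+e_k$, and a
passed test followed by a wrong sign implies $\max(\delta,a\,t_k)\le W_k$.
Markov's inequality turns each of these into a geometric series. Since the
argument never divides by the sample standard deviation, it needs no
hypothesis on the distribution of that estimate.

\end{document}
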